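\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{A Short Proof of the Bias Bound for\\ Empirical Likelihood in Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{restated}{Theorem 1}

\newcommand{\E}{\mathbb{E}}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the finite sample bias bound of Karampatziakis,
Langford and Mineiro for empirical likelihood estimation from logged
contextual bandit data. One chain of inequalities shows that their
estimator always lies between two unbiased estimators, and a second moment
calculation shows that these two are close. The argument allows adaptive
logging policies and uses no concentration inequality. It also improves the
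bound from $10\sqrt{w_{\max}/N}+16\,w_{\max}/N$ to
$\frac12\sqrt{(w_{\max}-1)/N}$, where $N$ is the sample size and $w_{\max}$
bounds the importance weights.
\end{abstract}

\section{Introduction}

Before replacing a deployed contextual bandit policy, one wants to know from
its logs how much better the replacement would be. Importance
weighting~\cite{HT52} answers this without bias, but often with large variance.
Karampatziakis, Langford and Mineiro~\cite{KLM20} use empirical likelihood
(EL)~\cite{owen2001} to reweight the data so that the importance weights have
mean one. Their main theorem~\cite[Theorem~1]{KLM20} says that the resulting
estimator $\hat R(\pi)$ of the improvement $R(\pi)$ satisfies
\begin{equation}
\left|\E\bigl[\hat R(\pi)\bigr]-R(\pi)\right|
\le 10\sqrt{\frac{w_{\max}}{N}}+16\,\frac{w_{\max}}{N},
\label{eqn:original}
\end{equation}
even if the logging policy changes in response to past data. Every term of
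$\hat R(\pi)$ depends on the whole sample through an optimization problem. Why
does this dependence cost so little? And how much probability theory is needed
to see it?

Both questions are answered by one observation. Subtracting a constant
\emph{baseline} from the rewards leaves the importance weighted estimator of
$R(\pi)$ unbiased, and on every sample $\hat R(\pi)$ lies between the estimators
with baselines $0$ and $1$. These differ by the average importance weight minus
one, whose variance is immediate.

Section~\ref{subsec:example} shows this in an example, and
section~\ref{subsec:bias} states the general result (Theorem~\ref{thm:bias}).
The entire proof is the two paragraphs of appendix~\ref{app:bias}. The other
appendices prove complements on which the theorem does not depend.

The main features of the argument are these:
\begin{itemize}
\item It needs no lemmas. Its tools are the sign of a derivative at a maximum,
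the orthogonality of martingale differences, and Cauchy--Schwarz.
\item It keeps the hypotheses of~\eqref{eqn:original}, divides the leading
constant by $20$, and removes the second term.
\item The same observation bounds the mean squared error
(Corollary~\ref{cor:mse}).
\item For $w_{\max}\ge2$ and large $N$, the bias bound is tight up to a universal
constant (Proposition~\ref{prop:lower}).
\end{itemize}

\section{Related Work}

The closest work is~\cite{KLM20}, whose appendix~D contains the only earlier
proof of~\eqref{eqn:original} that we know. It compares $\hat R(\pi)$ with one
unbiased estimator and has two lemmas. The first bounds the sum of the absolute
termwise differences, treating an interior optimum and the two kinds of boundary
optimum separately. The second bounds $\E|\sum_n(w_n-1)|$ by integrating
Freedman's inequality~\cite{freedman1975} piecewise. We owe to that proof the
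plan of reducing the bias to $\sum_n(w_n-1)$. The first order condition and the
algebraic identity from which we start also appear there, and are standard in
EL~\cite{owen2001}. We use only the signs that they provide, and our two sided
comparison takes the place of the first lemma. The second lemma is replaced by a
textbook variance calculation.

Baselines are a classical form of control variate. Hesterberg~\cite{hesterberg1995}
compares ways of normalizing importance weights, and Tan~\cite{tan2004} shows
that likelihood and control variate estimators agree to first order. Our
comparison can be read as an exact finite sample form of this connection. For
contextual bandits, baselines are studied in~\cite{gupta2024}, applied to value
differences in~\cite{jeunen2024}, and compared with self-normalization
in~\cite{jeunen2026}. The baselines $0$ and $1$ correspond to importance
weighting $r$ and $1-r$, a pairing already used to turn lower confidence bounds
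into upper ones~\cite{KLM20,waudby2022}.

A different EL estimator was proposed by Kallus and Uehara~\cite{kallus2019}.
Work following~\cite{KLM20} includes confidence
sequences~\cite{KMR21,waudby2022} and Bayesian inference~\cite{ouyang2026}. We
consider only the point estimate.

\section{Notation and Warm-up}

The setting is that of~\cite{KLM20}. In rounds $n=1,\dots,N$, a context $x_n$
and a reward vector $\mathbf r_n\in[0,1]^A$ over a finite action set $A$ are
drawn from a fixed distribution, independently of the past. A logging policy
$h_n$, determined by the earlier rounds, samples $a_n\sim h_n(\cdot|x_n)$ and
receives $r_n\doteq\mathbf r_n(a_n)$. We write $\E_n$ for expectation given the
rounds before $n$, and $V(\cdot)$ for the expected reward of a policy.

The target policy $\pi$ satisfies $\pi\ll h_n$, and the importance weights
$w_n\doteq\pi(a_n|x_n)/h_n(a_n|x_n)$ lie in a known interval
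$[w_{\min},w_{\max}]$ with $0\le w_{\min}\le1\le w_{\max}$. Summing over actions
gives
\begin{equation}
\E_n[w_n]=1,\qquad \E_n[w_nr_n]=V(\pi),\qquad \E_n[r_n]=V(h_n).
\label{eqn:moments}
\end{equation}
The quantity to be estimated is the improvement over the logging policies,
\[
R(\pi)\doteq\E[R_N(\pi)],\qquad\text{where}\quad
R_N(\pi)\doteq V(\pi)-\frac1N\sum_nV(h_n).
\]
The two coincide when the $h_n$ are fixed in advance. For a baseline $c$, let
\begin{equation}
U(c)\doteq\frac1N\sum_n(w_n-1)(r_n-c).
\label{eqn:baseline}
\end{equation}
This is affine in $c$, and by~\eqref{eqn:moments} we have $\E[U(c)]=R(\pi)$ for
every constant $c$.

\subsection{Pedagogical Example}\label{subsec:example}

Take two actions, uniform logging and a deterministic $\pi$, so that each weight
is $2$ or $0$. Suppose a fraction $f\in(0,1)$ of the rounds have weight $2$. Let
$\mu_+$ be their average reward and $\mu_-$ the average reward of the other
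rounds. Then
\[
U(c)=f(\mu_+-c)-(1-f)(\mu_--c).
\]
To make the mean weight equal to one, EL gives each group total mass $\frac12$.
Its estimate of the improvement is therefore
\[
\frac{\mu_+-\mu_-}{2}=U\left(\frac{\mu_++\mu_-}{2}\right).
\]
Here the only effect of EL is to choose a baseline in $[0,1]$ after seeing the
data. We show that the same is true in general.

\section{Off-Policy Estimation}

We recall the estimator, bound its bias, and then ask whether the rate can be
improved.

\subsection{Empirical Likelihood}

Let $\beta^*$ maximize the dual likelihood
\begin{equation}
l(\beta)\doteq\sum_n\log\bigl(1+\beta(w_n-1)\bigr)
\quad\text{s.t.}\quad
\forall w\in[w_{\min},w_{\max}]:\ 1+\beta(w-1)\ge0,
\label{eqn:betastar}
\end{equation}
whose feasible set is an interval containing $0$.\footnote{If
$w_{\min}<1<w_{\max}$ this interval is compact, so a maximizer exists, and it is
unique unless every $w_n$ equals $1$. Otherwise $\E_n[w_n]=1$ forces every $w_n$
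to equal $1$ almost surely. When every $w_n$ equals $1$, any choice of $\beta^*$
gives $\hat R(\pi)=0$.} Given $\rho\in[0,1]$, the reward imputed to any mass that
EL places outside the sample, the estimator of~\cite{KLM20} is
\begin{equation}
\hat R(\pi)\doteq\frac1N\sum_n\frac{(w_n-1)(r_n-\rho)}{1+\beta^*(w_n-1)}.
\label{eqn:rhat}
\end{equation}
The denominators are strictly positive, since $l(\beta^*)\ge l(0)=0>-\infty$.

\subsection{Finite Sample Bias}\label{subsec:bias}

The following result implies~\eqref{eqn:original}. Appendix~\ref{app:bias}
proves it directly from the definitions.

\newcommand{\textoftheorem}{%
Let $\rho\in[0,1]$, suppose $0\le w_n\le w_{\max}$ almost surely for all $n$,
and put $\omega\doteq\frac1N\sum_n\E[(w_n-1)^2]$. Then $\hat R(\pi)$ lies
between $U(0)$ and $U(1)$, and
\[
\left|\E\bigl[\hat R(\pi)\bigr]-R(\pi)\right|
\le\frac12\sqrt{\frac{\omega}{N}}
\le\frac12\sqrt{\frac{w_{\max}-1}{N}}.
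\]}

\begin{theorem}\label{thm:bias}
\textoftheorem
\end{theorem}

The bound in terms of $\omega$ also covers the refinement noted in~\cite{KLM20},
in which a bound on $\E_n[(w_n-1)^2]$ replaces $w_{\max}$ in the leading term.
Since the comparison with $U(0)$ and $U(1)$ holds sample by sample, it controls
the fluctuations of the estimator as well (appendix~\ref{app:mse}).

\begin{corollary}\label{cor:mse}
Under the same hypotheses,
$\E\bigl[(\hat R(\pi)-R_N(\pi))^2\bigr]\le\omega/N$.
\end{corollary}

\subsection{The Importance of Adaptive Logging}

On i.i.d.\ data, self-normalized importance sampling has bias of order
$1/N$~\cite[Theorem~2.1]{agapiou2017}, so one might suspect that the rate in
Theorem~\ref{thm:bias} is an artifact of a short proof. However, adaptive data
collection is itself a source of bias~\cite{nie2018,shin2019}. A logger that
reacts to the data just once can correlate the baseline chosen by EL with the
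average weight. Appendix~\ref{app:lower} gives the construction.

\begin{proposition}\label{prop:lower}
Let $w_{\min}=0$, $w_{\max}\ge2$ and $\rho=0$. There are an environment, a target
policy, and logging policies for each even $N$, such that along even $N$
\[
\liminf_{N\to\infty}\sqrt N\left|\E\bigl[\hat R(\pi)\bigr]-R(\pi)\right|
\ge\frac{\sqrt{w_{\max}-1}}{32}.
\]
\end{proposition}

\section{Conclusions}

The EL estimator of policy improvement is an importance weighted estimator with
a data dependent baseline in $[0,1]$. This reduces its bias bound to the
variance of the average weight, and gives the correct worst case rate under
adaptive logging. We have not determined the best constant.

\section*{Broader Impact}

This paper analyzes an existing estimator and introduces no new method.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

\begin{restated}
\textoftheorem
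\end{restated}

\begin{proof}
Write $z_n\doteq w_n-1$ and $u_n\doteq z_n/(1+\beta^*z_n)$. If $\beta^*>0$, then
\[
z_n-u_n=\frac{\beta^*z_n^2}{1+\beta^*z_n}\ge0
\qquad\text{and}\qquad
\sum_nu_n=l'(\beta^*)\ge0,
\]
the latter because $\beta^*$ maximizes $l$ on $[0,\beta^*]$. As
$r_n,\rho\in[0,1]$, the first fact gives the outer inequalities and the second
gives the inner inequalities in
\[
\underbrace{\sum_nz_n(r_n-1)}_{N\,U(1)}
\le\sum_nu_n(r_n-1)
\le\underbrace{\sum_nu_n(r_n-\rho)}_{N\hat R(\pi)}
\le\sum_nu_nr_n
\le\underbrace{\sum_nz_nr_n}_{N\,U(0)}.
\]
If $\beta^*<0$, both facts reverse and so does the chain. If $\beta^*=0$, then
$\hat R(\pi)=U(\rho)$. Thus $\hat R(\pi)$ always lies between $U(0)$ and $U(1)$.

The midpoint $U(\frac12)$ of this interval has mean $R(\pi)$, and its length is
$\frac1N|\sum_nz_n|$. The $z_n$ are orthogonal since $\E_n[z_n]=0$, so
Cauchy--Schwarz gives
\[
\left|\E\bigl[\hat R(\pi)\bigr]-R(\pi)\right|
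\le\frac1{2N}\,\E\Bigl|\sum_nz_n\Bigr|
\le\frac1{2N}\Bigl(\sum_n\E[z_n^2]\Bigr)^{1/2}
=\frac12\sqrt{\frac\omega N}.
\]
Lastly, $\E[z_n^2]=\E[w_n^2]-1\le w_{\max}\E[w_n]-1=w_{\max}-1$.
\end{proof}

\section{Proof of Corollary~\ref{cor:mse}}\label{app:mse}

\begin{proof}
By~\eqref{eqn:moments}, $N(U(c)-R_N(\pi))$ is the sum of the martingale
differences $z_n(r_n-c)-\E_n[z_n(r_n-c)]$. Its second moment is therefore at
most $\sum_n\E[z_n^2(r_n-c)^2]$. Since $\hat R(\pi)$ lies between $U(0)$ and
$U(1)$,
\begin{align*}
\E\bigl[(\hat R(\pi)-R_N(\pi))^2\bigr]
&\le\sum_{c\in\{0,1\}}\E\bigl[(U(c)-R_N(\pi))^2\bigr]\\
&\le\frac1{N^2}\sum_n\E\bigl[z_n^2\bigl(r_n^2+(1-r_n)^2\bigr)\bigr]
\le\frac\omega N.\qedhere
\end{align*}
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
Put $W\doteq w_{\max}$, $p\doteq1/(2W)$ and $N=2m$. There is one context, and
there are three actions $a^0,a^1,a^\perp$ with rewards $0,1,0$. The target $\pi$
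is uniform on $\{a^0,a^1\}$. For $j\in\{0,1\}$, let $h^j$ play
$a^j,a^{1-j},a^\perp$ with probabilities $p,\frac12,\frac12-p$. The
corresponding weights are $W,1,0$, so the weights are i.i.d.\ however the logger
switches between $h^0$ and $h^1$.

Let $X$ and $Y$ count the rounds of weight $W$ in the first and second halves of
the data. They are independent $\mathrm{Binomial}(m,p)$ variables. Put
$K\doteq X+Y$ and $I\doteq\mathbf 1\{X>mp\}$, and let $L$ count all rounds of
weight $0$. The logger uses $h^0$ in the first half and $h^I$ in the second. Then
$(w_n-1)r_n$ equals $W-1$ in exactly $IY$ rounds and vanishes in the rest, so
\[
R(\pi)=\E[U(0)]=\frac{W-1}{N}\,\E[IY]=\frac{W-1}{4W}\,\E[I].
\]

Next we compute the estimator. If $I=1$, then $K\ge1$. In the variable
$t=(1+\beta(W-1))/W\in[0,1]$, the objective~\eqref{eqn:betastar} is
$\log\bigl(t^K(1-t)^L\bigr)$ plus a constant, which is maximized at $t=K/(K+L)$.
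Hence
\[
\hat R(\pi)=\frac{W-1}{W}\cdot\frac{IY}{K}\cdot\frac{K+L}{N},
\]
where, here and below, a term with a vanishing indicator is read as zero. Given
$X$ and $Y$, the count $L$ is $\mathrm{Binomial}(N-K,q)$ with
$q\doteq\frac{1/2-p}{1-p}=\frac{W-1}{2W-1}$, so
$\E[K+L\mid X,Y]=qN+(1-q)K$. Using $\E[IY]/N=p\,\E[I]/2$ and
$(1-q)p=\frac12-q$, we get
\[
\E\bigl[\hat R(\pi)\bigr]
=\frac{W-1}{W}\left(q\,\E\Bigl[\frac{IY}{K}\Bigr]
+\Bigl(\frac14-\frac q2\Bigr)\E[I]\right).
\]
It follows that
\[
R(\pi)-\E\bigl[\hat R(\pi)\bigr]
=\frac{(W-1)q}{2W}\,\E\Bigl[I\,\frac{X-Y}{X+Y}\Bigr]
=\frac{(W-1)q}{2W}\,\E[Z_N],
\]
where $Z_N\doteq\mathbf 1\{X>mp\ge Y\}\frac{X-Y}{X+Y}\ge0$. The last step holds
because the event $\{X>mp,\ Y>mp\}$ contributes zero by symmetry.

Let $G,G'$ be independent standard normal variables. By the central limit
theorem, Slutsky's theorem and $\frac{1-p}{2p}=W-\frac12$,
\[
\sqrt N\,Z_N\longrightarrow\sqrt{W-\tfrac12}\;\mathbf 1\{G>0\ge G'\}\,(G-G')
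\]
in distribution. The limit has mean $\sqrt{W-1/2}\;\E[\max(G,0)]$, which exceeds
$0.39\sqrt{W-1}$. Since $Z_N\ge0$, Fatou's lemma gives
$\liminf\sqrt N\,\E[Z_N]\ge0.39\sqrt{W-1}$. For $W\ge2$ we have
$\frac{W-1}{2W}\ge\frac14$ and $q\ge\frac13$, and $0.39/12>1/32$.
\end{proof}

\end{document}
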